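# A SHARP THRESHOLD FOR LEARNING A LINE WITH MISSING DATA BY RANDOMLY INITIALIZED EM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pimentel, Nowak and Balzano proposed an EM algorithm for subspace clustering with missing data and asked for a practical method with provable guarantees. We locate the sampling rate at which this algorithm breaks down in its simplest case: one line in $\mathbb R^d$, a Gaussian initial guess, and the noise variance held fixed. Let the line be uniformly random, and let the expected number $\ell$ of observed entries per column lie between $(\log d)^{1+\delta}$ and a fixed power of $\log d$. Then there is a sharp threshold at $\ell=(2\log d)^{4/3}$. Above it, with probability tending to one, EM recovers every coordinate up to a common scale and a vanishing error. Below it, with probability tending to one, EM never does so, *even with infinitely many columns and iterations*. In the nearly noiseless case it first approaches the true line and then turns almost orthogonal to it. For a class of lines of coherence $\mu$, the threshold is $\mu(2\log d)^{1/3}$. Both directions also hold for finite samples above a fixed polynomial size.

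***Index Terms***— EM algorithm, missing data, subspace estimation, random initialization

## 1. INTRODUCTION

Consider a $d\times N$ matrix whose columns come from $K$ unknown subspaces of dimension $r$, with each entry revealed independently with probability $p$. Pimentel, Nowak and Balzano [1] identify generic subspaces from about $Kd^{r+1}$ columns, provided $\ell=pd$ is at least of order $r\log^2 d$ times a coherence parameter. Their proof uses exhaustive search. For practical use they give an EM algorithm, which they run from Gaussian initial guesses with $\ell\approx r\log d$. The identification bound was later improved to $O(rd)$ columns per subspace with $O(\max\{r,\log d\})$ entries each [2]. One might hope that EM works at all such sampling rates, at least when columns are plentiful.

We show that it does not. The obstruction appears already for $K=r=1$ with the variance held fixed, as in the noiseless procedure of [1]. There is then nothing to cluster, and the line is easy to estimate by averaging products of observed entries. Nevertheless, no guarantee for randomly initialized EM on a random line can extend below $(1-o(1))(2\log d)^{4/3}$ entries per column. We also prove a matching guarantee, so both the exponent and the constant are exact.

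With complete data, probabilistic PCA has no spurious local maxima [3], and EM converges globally for one-factor models with positive correlations [4]. With missing entries, local optima are known for particular finite data sets [5, 6], and Dai, Milenkovic and Kerman [7] identified barriers that obstruct descent on the Grassmannian. Our trap is a barrier of that kind. These works do not say when a random start is trapped. The missing-data guarantees for the related GROUSE algorithm are local [8], and the global results in [9, 10] concern different objectives. For Gaussian mixtures, EM or its gradient variant can fail from a random start [11, 12], but those failures involve several components.

Two ingredients of our argument are familiar. Missing entries give excess weight to the diagonal of a covariance matrix [13], and a randomly initialized iteration spends a logarithmic time amplifying an overlap of order $d^{-1/2}$ [14, 15]. The threshold comes from a race between these two effects.

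## 2. KEY ASSUMPTIONS AND MAIN RESULTS

A column $x$ is observed on a random set $\omega\subset\{1,\dots,d\}$. We write $|\cdot|$ for the Euclidean norm.

**Definition 1.** *For $w\in\mathbb R^d$ put*
$$M=\sigma^2+|w_\omega|^2,\qquad \hat y=\frac{w_\omega^{\mathsf T}x_\omega}{M},\qquad \gamma_i=\hat y(x_i-w_i\hat y)-\frac{\sigma^2w_i}{M}.$$
*The EM iteration is*
$$w^+=w+\frac pV\,g,\qquad g_i=\frac1p\,\mathsf E[\mathbb 1_{\{i\in\omega\}}\gamma_i],\qquad V=\mathsf E\Big[\hat y^2+\frac{\sigma^2}M\Big].\tag{1}$$
*In* population EM, *$\mathsf E$ is the expectation over $(x,\omega)$. In* sample EM *it is the average over $N$ independent columns, reused at every iteration.*

This is the algorithm of [1, Section 4] for $K=r=1$, with the offset held at zero and the variance held at $\sigma^2$. Indeed, the latent coefficient $y$ has posterior mean $\hat y$ and variance $\sigma^2/M$. The posterior mean of $x_iy$ is $x_i\hat y$ for an observed entry and $w_i(\hat y^2+\sigma^2/M)$ for a missing one.

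Fix $\delta,\epsilon\in(0,1/4)$, let $d\to\infty$, and put
$$\Lambda=2\log d,\qquad b=\log\Lambda .$$
A quantity is *negligible* if it is eventually smaller than every fixed power of $1/\Lambda$.

**A1.** The line is spanned by a deterministic vector $u$ with $|u|^2=d$ and coherence $\mu=\max_i u_i^2\ge\log d$. The fraction of entries with $|u_i|>b$ is negligible. For every fixed $\alpha>0$, the number of entries with $u_i^2\ge(1-\alpha)\mu$ tends to infinity.

**A2.** Columns are $x=yu+\sigma_*\eta$, with independent $y\sim\mathcal N(0,1)$ and $\eta\sim\mathcal N(0,I)$. Entries are observed independently with probability $p=\ell/d$, where $\mu\Lambda^\delta\le\ell\le\Lambda^{1/\delta}$.

**A3.** The fixed variance satisfies $\sigma\ge\sigma_*\ge0$ and $d^{-1/\delta}\le\sigma^2\le1$. The start $w^0\sim\mathcal N(0,I)$ is independent of the data.

Thus we cover both a known noise level ($\sigma=\sigma_*$) and noiseless data fitted with a small variance ($\sigma_*=0$). We measure the entrywise error by
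$$\operatorname{err}(w)=\min_{\lambda\in\mathbb R}\|\lambda w-u\|_\infty .$$

**Theorem 1.** *Assume* **A1–A3** *and let $\ell_c=\mu(2\log d)^{1/3}$. With probability tending to one, the population EM iterates $w^t$ satisfy the following.*

*(i) If $\ell\le(1-\epsilon)\ell_c$, then $\operatorname{err}(w^t)\ge\frac12\|u\|_\infty$ for every $t$. If also $\sigma^2\le1/d$, then*
$$\sup_t|\cos\angle(w^t,u)|=1-o(1),\qquad \limsup_{t\to\infty}|\cos\angle(w^t,u)|\le2/\sqrt\ell .$$

*(ii) If $\ell\ge(1+\epsilon)\ell_c$, then $\operatorname{err}(w^t)\le4\Lambda^{-1/7}$ for every $t\ge6p^{-1}\log d$.*

*(iii) If $\ell\ge(1+\epsilon)\ell_c$ and $\sigma=\sigma_*$, then $w^t$ converges to $u$ or to $-u$.*

**Theorem 2.** *There is a constant $C=C(\delta)$ such that, under* **A1–A3**, *conclusions (i) and (ii) hold with probability tending to one for sample EM with any $N\ge d^C$.*

A uniformly random line is obtained by normalizing the first $d$ terms of an i.i.d. Gaussian sequence. Gaussian tail bounds show that **A1** then holds almost surely, with $\mu=(1+o(1))\Lambda$. This gives the threshold $(2\log d)^{4/3}$.

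## 3. PROOFS OF MAIN RESULTS

The main steps are Lemma 3, which reduces EM to one equation per row, and Lemma 6, which determines how long EM takes to find the signal. This section concerns population EM.

Write $\langle f,f'\rangle=f^{\mathsf T}f'/d$ and $\|f\|^2=\langle f,f\rangle$. Let $\mathsf E_i$ denote expectation given $i\in\omega$. We write $d^{-\infty}$ for a quantity eventually smaller than every fixed power of $1/d$. Implicit constants may depend on $\delta$ and $\epsilon$. Note that $\Lambda/\ell\le2\Lambda^{-\delta}$ and $\log\ell=O(b)$.

Put $A=|u_\omega|^2$, $L=u_\omega^{\mathsf T}w_\omega$, $Q=|w_\omega|^2$ and $c=L/M$. Averaging (1) over $x$ gives
$$g_i=\mathsf E_i\Big[c(u_i-cw_i)-\theta\frac{\sigma^2w_i}M\Big],\qquad V=\mathsf E\Big[c^2+\frac{\sigma^2}M+\frac{\sigma_*^2Q}{M^2}\Big],\tag{2}$$
where $\theta=1-\sigma_*^2/M\in[0,1]$.

Let $J=\{j:|u_j|\le b,\ |w_j^0|\le b\}$. Call the start *typical* if:

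- $|J^c|/d$ is at most $e^{-b^2/4}$ plus the negligible fraction in **A1**;
- $\|w^0\|_\infty^2\le2\Lambda$, and at least $d/4$ entries satisfy $|w_j^0|\ge1$;
- $|\langle u,w^0\rangle|$ and $|\|w^0\|^2-1|$ are at most $d^{-1/3}$;
- $\frac1d\sum_ju_j^2(w_j^0)^2\ge1/2$.

Gaussian tails and the Markov and Chebyshev inequalities show that the start is typical with probability $1-o(1)$. Typicality is invariant under $w^0\mapsto-w^0$, and we assume it from now on. We normalize the iterates using only the rows in $J$:
$$q=\frac1d\sum_{J}w_j^2,\quad v=\frac w{\sqrt q},\quad m=\frac1d\sum_Ju_jv_j\in[-1,1],\quad s=\frac{\sigma^2}q .$$

**Definition 2.** *A vector $w$ is* regular *if $\max_J|v_j|\le4b$, $s\le\sqrt\ell$, and $\frac1d\sum_Ju_j^2v_j^2\ge\ell^{-2}$. Row $i$ is* exceptional *if $q>d$ and $|v_i|<1/d$.*

With $G=\sqrt q\,g$, $U=qV$ and $h=p/U$, the iteration reads $w^+/\sqrt q=v+hG$. We measure time by the sum $\tau$ of the steps $h$ taken so far, and write $\dot f=(f^+-f)/h$. Finally, let
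$$D_i=v_i^2+\ell,\qquad F_i=\frac{\ell\,(u_iv_i+\ell m)(u_i-mv_i)}{D_i^2},\qquad e_i=\frac{|u_i|}{D_i}+\frac{1+|v_i|}\ell .$$
Since $u_i^2\le\ell$, Cauchy–Schwarz gives $|F_i|\le2\sqrt\ell$.

### 3.1. Intuition

We will show that $\dot v_i\approx F_i$ and $\dot m\approx m(1-m^2)$. The overlap starts at order $d^{-1/2}$, so the signal emerges at time $\frac12\log d=\Lambda/4$.

Until then, each row amplifies its own initial guess according to $\dot v_i\approx\ell u_i^2v_i/D_i^2$. The heaviest rows reach $v_i^4\approx\ell\mu\Lambda$, and about half of them have the wrong sign.

Once $m\approx1$, the drift $F_i$ has a stable zero at $u_i$ and an unstable zero at $-\ell/u_i$. A heavy row with the wrong sign has passed the unstable zero when $\ell\mu\Lambda>\ell^4/\mu^2$. This is the condition $\ell<\ell_c$.

### 3.2. A Single Iteration

Define the residual $R=\mathsf E[A-L^2/M]$ and the loss
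$$\Psi(w)=\ell+\sigma_*^2-\mathsf E[M\hat y^2]+\sigma^2\,\mathsf E\log(M/\sigma^2).$$
The first three terms sum to $R+\sigma_*^2\sigma^2\mathsf E[1/M]$. Hence, by Jensen's inequality,
$$R\le\Psi\le R+2+\log(1+\mathsf EM).\tag{3}$$

**Lemma 1 (Monotonicity).** *The loss $\Psi(w^t)$ is nonincreasing. The iterates are bounded, and $g=0$ at each of their limit points.*

*Proof.* Up to a constant, $\Psi$ is $-2\sigma^2$ times the expected log-likelihood. Its EM majorant is a quadratic with Hessian $2VI$, minimized at $w^+$. Therefore $\Psi(w)-\Psi(w^+)\ge V|w^+-w|^2=p^2|g|^2/V$. For fixed $d$, the function $V$ is bounded and $\Psi$ tends to infinity with $|w|$. The claims follow. □

**Lemma 2.** *Let $w$ be regular and put $\kappa=b^2+s$.*

*(a) $U\ge\ell^{-4}$, so $h\le\ell^5/d$. If $q\le d$, then $U\le3$, so $h\ge p/3$.*

*(b) $R=\ell(1-m^2)+O(\kappa)$ and $R\ge s/5$.*

*(c) If $i$ is not exceptional, then $G_i=F_i+O(\kappa e_i)$.*

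*(d) If $i$ is exceptional, then $|(v_i+hG_i)^2-v_i^2|\le h/\ell$.*

*Proof.* Put $\bar L=L/\sqrt q$, $\bar M=M/q$ and $\bar c=\bar L/\bar M$. Then
$$G_i=\mathsf E_i\Gamma_i,\qquad \Gamma_i=\bar c(u_i-\bar cv_i)-\theta\sigma^2v_i/\bar M.$$
Since $\bar c^2\le A/\bar M$ and $|u_\omega-\bar cv_\omega|^2\le A$,
$$|\Gamma_i|\le\sqrt{A+1}\,\sqrt{\bar c^2+\sigma^2/\bar M}\le(A+1)/\sqrt{\bar M}.\tag{4}$$

Call $\omega$ *thin* if $\bar M<\ell/2$. Call it *good* if $\omega\subset J$ and $(\bar L,\bar M)$ lies in the rectangle $[-2\ell,2\ell]\times[\ell/2,2\ell]$. Under $\mathsf E_i$, we define "good" using $\omega\setminus\{i\}$ and the sums $L'=\bar L-u_iv_i$ and $M'=\bar M-v_i^2$.

Bernstein's inequality, applied to the rows in $J$, bounds the probability of a thin set by $\exp(-\Omega(\ell/b^2))=d^{-\infty}$. Together with the bound $p|J^c|$ on the probability of meeting $J^c$, it shows that sets which are not good have negligible probability. Both statements also hold under $\mathsf E_i$.

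All fixed moments of $A$ and of the sums over $\omega\cap J$ are $\ell^{O(1)}$. Discarding the sets that are not good therefore changes these moments negligibly. Computing means and variances over $J$ now shows that $Y=(L'-\ell m,\,M'-\ell)$ satisfies
$$\mathsf E_i[Y;\text{good}]=O(\kappa),\qquad \mathsf E_i[|Y|^2;\text{good}]=O(\kappa\ell).\tag{5}$$
The same holds for $(\bar L-\ell m,\bar M-\ell)$ under $\mathsf E$.

(a) The variance of $\sum_{\omega\cap J}u_jv_j$ is at least $1/(2\ell)$. Thus $U\ge\mathsf E[\bar c^2;\text{good}]\ge1/(9\ell^3)$. If $q\le d$, then $\bar M\ge s\ge d^{-O(1)}$, so thin sets contribute $d^{-\infty}$ and $U\le\mathsf E[(A+2)/\bar M]\le2+o(1)$.

(b) Expand $\bar L^2/\bar M$ about $(\ell m,\ell)$ on good sets and use (5). Elsewhere use $0\le\bar L^2/\bar M\le A$. This proves the first claim. For the second, $A-\bar L^2/\bar M\ge As/\bar M$, and with probability $1-o(1)$ we have $A\ge\ell/2$ and $\bar M\le2\ell$.

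(c) The first term of $\Gamma_i$ equals
$$f(L',M')=\frac{(u_iv_i+L')(u_iM'-v_iL')}{(v_i^2+M')^2},$$
and $f(\ell m,\ell)=F_i$. Expand the numerator and use $u_i^2\le\ell$. On the rectangle, the derivatives of $f$ of order $k\le2$ are then $O(\ell^{-k}B_i)$, where $B_i=|u_i|\ell/D_i+|v_i|\ell^2/D_i^2$. Taylor's theorem and (5) give
$$\mathsf E_i[f;\text{good}]=F_i+O(\kappa B_i/\ell),\tag{6}$$
and $B_i/\ell\le e_i$. The second term of $\Gamma_i$ is $O(|v_i|/\ell)$ on good sets. By (4), the remaining sets contribute negligibly. For thin sets this uses $\bar M\ge s+v_i^2\ge d^{-O(1)}$, which holds because $i$ is not exceptional.

(d) Write $G_i=G'+G''$, where $G''$ is the contribution of thin sets. By (4), $G'=O(\sqrt\ell)$. Since $\bar M\ge v_i^2$, also $|v_iG''|\le\mathsf E_i[A+1;\text{thin}]=d^{-\infty}$. By (4) and Cauchy–Schwarz,
$$hG''^2\le\frac{p\,\mathsf E_i[\bar c^2+\sigma^2/\bar M]}{U}\;\mathsf E_i[A+1;\text{thin}]\le d^{-\infty}.$$
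Hence $2|v_iG_i|+hG_i^2\le1/\ell$. □

**Lemma 3 (Row Equation).** *If $w$ is regular, then $q^+/q=1+O(h\kappa b/\ell)$. Exceptional rows satisfy $|v_i^+|\le d^{-1/3}$. All other rows satisfy*
$$\dot v_i=F_i+O(\kappa b\,e_i),\tag{7}$$
*which for $j\in J$ gives $\dot v_j=m(u_j-mv_j)+O(\kappa b^2/\ell)$.*

*Proof.* For $j\in J$ we have $F_j=m(u_j-mv_j)+O(b^3/\ell)$ and $e_j=O(b/\ell)$. Also $\sum_Jv_jm(u_j-mv_j)=0$, and exceptional rows contribute only $O(b/d)$ each to this sum. Substituting Lemma 2 into $q^+/q=\frac1d\sum_J(v_j+hG_j)^2$ proves the first claim. The others follow from $v^+=(v+hG)\sqrt{q/q^+}$. □

Because $h\le\ell^5/d$, the chain rule holds up to a negligible error whenever the values and derivatives involved are $\ell^{O(1)}$. We use it only in that situation.

### 3.3. Time Needed to Find the Signal

Put $m_*=b^5/\ell$. Let $\tau_1$ be the first time that $|m|\ge m_*$, which we call the *escape time*. Let $\tau_2$ be the first time that $|m|\ge1-m_*$.

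**Lemma 4.** *Up to time $\min\{\tau_2,\Lambda\}$, the iterates are regular, $q=1+o(1)$, and*
$$\dot m=m(1-m^2)+O(b^4/\ell).\tag{8}$$
*Up to time $\min\{\tau_1,\Lambda\}$, every row satisfies*
$$\dot v_i=\frac{\ell u_i^2v_i}{D_i^2}+O(b^5e_i),\qquad D_i^2\le(1+o(1))(\ell^2+4\ell\mu\tau).\tag{9}$$
*In the latter period, $\|v\|_\infty\le\ell$, $\|w-w^0\|\le\Lambda^{-\delta/2}$, and $\langle u,w\rangle-\sqrt q\,m$ is negligible.*

*Proof.* We use induction on the iteration, assuming that the preceding iterates are regular with $q\in[1/2,2]$. Then $\kappa=O(b^2)$ and no row is exceptional. Lemma 3 gives (8) and $q=1+O(b^3\Lambda/\ell)$. For $j\in J$, the difference $z_j=v_j-mu_j$ satisfies
$$\dot z_j=-m^2z_j+O(b^5/\ell).$$
Thus $|z_j|\le b+o(1)$ and $|v_j|\le3b$.

Before $\tau_1$ we have $|\dot v_j|=O(b^6/\ell)$ on $J$, so $v_j=w_j^0+O(b^6\Lambda/\ell)$. The last condition of Definition 2 then follows from typicality. Between $\tau_1$ and $\tau_2$, equation (8) makes $|m|$ increase, and that condition follows from $\frac1d\sum_Ju_j^2v_j^2\ge m^2$. This closes the induction.

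The first part of (9) is (7) with $|m|=O(m_*)$. Since $|u_iv_i|\le D_i$, it shows that $D_i^2$ grows at rate at most $4\ell\mu+O(b^5D_i^2/\ell)$. Initially $D_i=(1+o(1))\ell$, so Gronwall's inequality gives the second part. In particular $|v_i|\le\ell$. Rows outside $J$ therefore contribute negligibly to normalized inner products, and the last claims follow. □

The error in (8) is much larger than $d^{-1/2}$, so (8) does not determine $\tau_1$. We compare trajectories from different starts instead.

**Lemma 5.** *Uniformly for $\|w-w^0\|\le\Lambda^{-\delta/3}$, the Jacobian of $g$ is within $o(1)$ in operator norm of the map $\Delta\mapsto\langle u,\Delta\rangle u$.*

*Proof.* Since $g=-\nabla\Psi/(2p)$, the Jacobian $H$ is symmetric. For $\|\Delta\|=1$, differentiation gives
$$\langle\Delta,H\Delta\rangle=\frac1\ell\,\mathsf E\left[\frac{\big((u-2cw)_\omega^{\mathsf T}\Delta_\omega\big)^2}{M}-c^2|\Delta_\omega|^2+O\Big(\frac{|\Delta_\omega|^2}M\Big)\right].$$
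At least $d/5$ entries satisfy $|w_j|\ge1/2$, so $M\ge\ell/40$ outside an event of probability $d^{-\infty}$. The integrand is always at most $d^{O(1)}$ in absolute value, so we may discard that event.

On its complement, separating the term $u_iw_i$ from $L$ gives
$$\mathsf E_i[c^2;\,M\ge\ell/40]=O\big(\mu/\ell+\langle u,w\rangle^2\big)=o(1)$$
uniformly in $i$. Hence the last two terms contribute $o(1)$. So does $c^2(w_\omega^{\mathsf T}\Delta_\omega)^2/M$, which is at most $c^2|\Delta_\omega|^2$.

The variable $u_\omega^{\mathsf T}\Delta_\omega/\ell$ has mean $\langle u,\Delta\rangle$ and variance at most $\mu/\ell$. Also $M/\ell\to1$ in probability, by Chebyshev's inequality for $|w^0_\omega|^2$ and Markov's inequality for $|(w-w^0)_\omega|^2$. Therefore $(u_\omega^{\mathsf T}\Delta_\omega)^2/M$ contributes $\langle u,\Delta\rangle^2+o(1)$. The cross term is $o(1)$ by Cauchy–Schwarz. □

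**Lemma 6 (Escape Time).** *The ratio $\tau_1/\Lambda$ tends to $1/4$ in probability.*

*Proof.* In this proof we use the clock $\sum p/V=\sum qh$, which is $(1+o(1))\tau$ in the period concerned. Interpolate the iterates linearly. By Lemmas 2, 4 and 5, the resulting path has velocity within $d^{-0.9}$ of $g(w)$ in the norm $\|\cdot\|$.

Take two typical starts at distance at most $2d^{-1/3}$. Until one of them escapes, and for times at most $\log d$, their difference satisfies
$$\Delta'=\langle u,\Delta\rangle u+o(\|\Delta\|)+O(d^{-0.9}).\tag{10}$$
Fix $\alpha\in(0,1/10)$.

*Escape is not early.* Let $\mathcal E_\pm$ be the set of typical starts that escape with $\pm m>0$ by time $(\frac12-\alpha)\log d$. The EM map is odd, so $\mathcal E_-=-\mathcal E_+$.

Suppose that a point of $\mathcal E_+$ and a point of $\mathcal E_-$ are within $d^{-1/2+\alpha/2}$ in the norm $\|\cdot\|$. By (10), their trajectories are within $d^{-\alpha/3}$ when the first one escapes. By Lemma 4, the other then has an overlap of the same sign and of size at least $m_*/2$. By (8), it also escapes with that sign, a contradiction.

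The two sets are therefore at Euclidean distance at least $d^{\alpha/2}$. For sets at Euclidean distance $a$, the product of their standard Gaussian measures is at most $e^{-a^2/4}$ [16]. Our two sets have equal measure, so both measures tend to zero.

*Escape is not late.* Let $\mathcal F$ be the set of typical starts that have not escaped by time $T=(\frac12+2\alpha)\log d$. Suppose two of its points differ by $\lambda u$ with $\lambda\ge d^{-1/2-\alpha}$. Typicality gives $\lambda\le2d^{-1/3}$, so (10) applies.

Write $\Delta=\phi u+\Delta_\perp$ with $\Delta_\perp\perp u$, and put $S=\phi-\|\Delta_\perp\|$. Initially $S=\lambda$. While $S\ge\lambda/2$, we have $\|\Delta\|\le2\phi$, and (10) gives
$$S'\ge(1-o(1))\phi\ge(1-o(1))S.$$
Thus $\phi(T)\ge d^{\alpha/2}$. But neither trajectory has escaped, so $|\phi(T)|\le3m_*$, a contradiction.

Every line parallel to $u$ therefore meets $\mathcal F$ in a set of Euclidean diameter at most $d^{-\alpha}$. By Fubini's theorem, $\mathsf P(\mathcal F)\le d^{-\alpha}$. □

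From now on we work on an event of probability $1-o(1)$ on which $\tau_1=(\frac14+o(1))\Lambda$. Replacing $u$ by $-u$ if necessary, we assume $m>0$ at time $\tau_1$.

**Lemma 7.** *We have $\tau_2=\tau_1+O(b)$, and $\cos\angle(w,u)=1-o(1)$ at time $\tau_2$. All iterates are regular, with $\kappa=O(b^5)$. Moreover $m>0$ after $\tau_1$, and $m=1-O(b^5/\ell)$ after $\tau_2$.*

*Proof.* On $[m_*,1-m_*]$, equation (8) gives $\dot m\ge m(1-m^2)/2$. This proves the bound on $\tau_2$. By (7) and $|F_i|\le2\sqrt\ell$, we have $\|v\|_\infty\le2\ell$ at time $\tau_2$. Rows outside $J$ still contribute negligibly, which proves the claim about the angle.

By (3) and Lemma 2(b), $\Psi=O(b^5)$ at time $\tau_2$. Lemma 1 then gives $R=O(b^5)$ at all later times. At any later regular iterate, Lemma 2(b) yields first $s=O(b^5)$ and then $1-m^2=O(b^5/\ell)$.

By Lemma 3, the next step changes $s$ by a factor $1+o(1)$, and changes $m$ and each $v_j$ with $j\in J$ by $o(1)$. It also moves $v_j$ towards zero if $j\in J$ and $|v_j|\ge2b$. Thus $\max_J|v_j|\le3b$ and $m\ge1/2$ persist, and the next iterate is regular. Induction completes the proof. □

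Consequently, at all times, each nonexceptional row satisfies
$$\dot v_i=F_i+O(b^6e_i),\qquad |v_i^+-v_i|\le d^{-1/2}(1+|v_i|).\tag{11}$$
These relations are unchanged when $u_i$ and $v_i$ both change sign, so we take $u_i\ge0$ when studying a single row. The bounds of Lemma 7 also hold at limit points, because $q\ge\sigma^2/\sqrt\ell$ along the trajectory.

### 3.4. Proof of Main Result

**Lemma 8 (Trapped Rows).** *Let $\ell\le(1-\epsilon)\ell_c$. With probability $1-o(1)$, there are rows $i,j$ with $u_i^2,u_j^2\ge(1-\epsilon/2)\mu$ such that $u_iw_i^t<0<u_jw_j^t$ for all $t$. From time $\tau_1$ on,*
$$u_iv_i\le-(1+\epsilon/4)\ell .\tag{12}$$

*Proof.* By **A1**, with probability $1-o(1)$ there are two such heavy rows with $|w_i^0|,|w_j^0|\ge2$ and opposite signs of $u_iw_i^0$ and $u_jw_j^0$. Name them so that $u_iw_i^0<0$.

Before $\tau_1$, and while $|v_i|\ge1$, the ratio of the error to the main term in (9) is
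$$O\left(b^5\Big(\frac{D_i}{\ell u_i|v_i|}+\frac{D_i^2}{\ell^2u_i^2}\Big)\right)=O\big(b^5(\mu^{-1/2}+\Lambda/\ell)\big)=o(1).$$
Here we used $|v_i|\le\ell$ and $D_i^2=O(\ell\mu\Lambda)$. Hence $|v_i|$ increases, and so does $|v_j|$ for the same reason.

The function $\psi(z)=z^4/4+\ell z^2+\ell^2\log|z|$ has derivative $(z^2+\ell)^2/z$. Thus $\psi(v_i)$ grows at rate $(1+o(1))\ell u_i^2$. Its last two terms are $o(\ell\mu\Lambda)$, because $\ell\le\mu\Lambda^{1/3}$. At time $\tau_1$ we obtain
$$(u_iv_i)^4\ge(1-o(1))\,\ell u_i^6\Lambda\ge(1-o(1))(1+\epsilon/2)^3\ell^4,$$
which implies (12) at that time.

After $\tau_1$ we have $0<m\le1$. On the strip $(1+\epsilon/4)\ell\le-u_iv_i\le2\ell$,
$$F_i\le-\frac{\epsilon\ell^2u_i}{4D_i^2},\qquad D_i=O(\ell^2/\mu),\qquad \frac{e_i}{|F_i|}=O\Big(\frac1\mu+\frac{\ell^2}{\mu^3}\Big)=O(\Lambda^{-1/3}).$$
By (11), $v_i$ decreases on this strip and cannot jump across it. So (12) persists.

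Similarly, if $1\le v_j\le2$, then $F_j\ge u_j^2/(8\ell)$ and $e_j=O(u_j/\ell)$. Thus $v_j$ increases on this interval and remains at least $1$. □

**Lemma 9 (Loss of Alignment).** *In the setting of Lemma 8, suppose that $\sigma^2\le1/d$. Then every limit point $w$ satisfies $|\cos\angle(w,u)|\le2/\sqrt\ell$.*

*Proof.* We first show that $\|v\|^2>\ell$. Suppose otherwise, and let $i$ be the trapped row. Then $|v_i|\le\sqrt{d\ell}$ and $\mathsf E_iM'\le s+\ell^2$.

By (12), $v_i^2\ge\ell$ and $B_i=O(u_i\ell/v_i^2)$. Since $m\ge1/2$, also $F_i\le-\Omega(u_i\ell/v_i^2)$. Equation (6) gives
$$\mathsf E_i[f;\text{good}]\le-\Omega(u_i\ell/v_i^2).$$
For every $\omega\ni i$, Cauchy–Schwarz gives $|u_iv_i+L'|\le\sqrt{A\bar M}$ and $|u_iM'-v_iL'|\le\sqrt{AM'\bar M}$. Hence $|f|\le A\sqrt{M'}/v_i^2$. By Cauchy–Schwarz again, the sets that are not good contribute a negligible multiple of $1/v_i^2$. The second term of $\Gamma_i$ is at most $\sigma^2/|v_i|\le\sqrt{\ell/d}\,/v_i^2$ in absolute value. Altogether,
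$$G_i\le-1/v_i^2\le-1/(d\ell),\tag{13}$$
contradicting Lemma 1.

Thus $\|v\|>\sqrt\ell$. The claim follows from $|\langle u,v\rangle|\le1+\sqrt{\mu|J^c|/d}\;\|v\|$. □

**Lemma 10 (Recovery).** *If $\ell\ge(1+\epsilon)\ell_c$, then $\|v^t-u\|_\infty\le4\Lambda^{-1/7}$ for all $t\ge3\Lambda/p$.*

*Proof.* Put $D_*^2=(1+\epsilon)\ell\mu\Lambda+b^2\ell^2$. Then
$$\mu^2D_*^2\le\big((1+\epsilon)^{-2}+o(1)\big)\ell^4 .$$
Hence $D_i\le D_*$ implies $|u_iv_i|\le(1-c_0)\ell$, for a constant $c_0=c_0(\epsilon)>0$.

At time $\tau_1$, equation (9) gives $D_i^2\le(1+o(1))(\ell^2+\ell\mu\Lambda)$. While $|u_iv_i|\le\ell$,
$$4D_iv_iF_i=\frac{4\ell}{D_i}\big(u_i^2v_i^2+mu_iv_i(\ell-v_i^2)-\ell m^2v_i^2\big)\le8\ell^2 .$$
So $D_i^2$ grows at rate at most $8\ell^2+O(b^6D_i^2/\ell)$. Since $\tau_2-\tau_1=O(b)$, we have $D_i\le D_*$ up to time $\tau_2$.

After $\tau_2$, and while $D_i\le D_*$, write $F_i=k_i(u_i-mv_i)$, where
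$$\Omega(\ell^2/D_*^2)\le k_i=\frac{\ell(u_iv_i+\ell m)}{D_i^2}\le2 .$$
The definition of $D_*$ gives
$$\frac{D_*^2}{\ell^2}=O(\Lambda^{2/3}),\qquad \frac{\sqrt\mu\,D_*}{\ell^2}\le\mu^{-1/2},\qquad \frac{\sqrt\mu\,D_*^2}{\ell^3}=O(\Lambda^{-1/6}).$$
For $\xi_i=v_i-u_i$, equation (11) therefore becomes
$$\dot\xi_i=-k_i\Big(\xi_i+O\big(b^6\Lambda^{-1/6}(1+|\xi_i|)\big)\Big).$$
Put $\rho=\Lambda^{-1/7}$. If $|\xi_i|\ge\rho$, a nonexceptional step moves $v_i$ towards $u_i$ and multiplies $|\xi_i|$ by at most $1-hk_i/2$. If $|\xi_i|<\rho$, it leaves $|\xi_i|\le2\rho$. In both cases $D_i\le D_*$ persists.

By Lemma 3, $q\le2$ up to time $\Lambda$. In that period no row is exceptional and $h\ge p/3$. Thus every row reaches $|\xi_i|\le2\rho$ by time $\tau_2+O(b\Lambda^{2/3})<\Lambda$, which takes fewer than $3\Lambda/p$ iterations.

A row with $|u_i|\ge3\rho$ then keeps this bound and never becomes exceptional. For any other row, an exceptional step lands at $|\xi_i|\le3\rho+d^{-1/3}$. So $|\xi_i|\le4\rho$ persists in all cases. □

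**Lemma 11 (Exact Convergence).** *In the setting of Lemma 10, suppose that $\sigma=\sigma_*$. Then the only limit point is $u$.*

*Proof.* Let $w$ be a limit point, so $g(w)=0$. Now $\theta=Q/M$, and (2) gives
$$0=p\,w^{\mathsf T}g=\sigma^2\,\mathsf E\big[(L^2-Q^2)/M^2\big].$$
If $q>d$, then $\mathsf E[Q^2/M^2]=1-o(1)$, whereas $\mathsf E[L^2/M^2]\le\mathsf E[A/M]\le2/q+d^{-\infty}$. This is impossible, so $\sigma^2/\sqrt\ell\le q\le d$.

Equation (2) also gives
$$0=p\,(u-w)^{\mathsf T}g=\mathsf E\left[\frac LM\Big(A-\frac{L^2}Q\Big)+\frac{\sigma^2(L+Q)}{M^2}\cdot\frac{(L-Q)^2}Q\right],$$
where the integrand is zero if $Q=0$. The quantities $A-L^2/Q$ and $(L-Q)^2/Q$ are nonnegative and sum to $|(u-w)_\omega|^2$. Their two coefficients are always at most $d^{O(1)}$ in absolute value. Both are at least $d^{-O(1)}$ when $L\ge\sqrt q\,\ell/2$.

This last event has probability $1-d^{-\infty}$, even given $i\in\omega$. To see this, apply Bernstein's inequality to $\sum_{\omega\cap J}u_jv_j$ and to $|\omega|$, and note that Lemma 10 gives $u_jv_j\ge-4\rho^2$ for every row. Therefore
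$$0\ge p\,\big(d^{-O(1)}-d^{-\infty}\big)\,|u-w|^2,$$
which forces $w=u$. □

*Proof.* (**Theorem 1**) For part (i), take the two rows from Lemma 8. For any $\lambda$, one of $\lambda w_i^tu_i$ and $\lambda w_j^tu_j$ is nonpositive. Hence $\operatorname{err}(w^t)\ge\sqrt{(1-\epsilon/2)\mu}\ge\frac12\|u\|_\infty$. The statements about angles follow from Lemmas 1, 7 and 9. Part (ii) is Lemma 10, and part (iii) follows from Lemmas 1 and 11. □

## 4. EM WITH FINITELY MANY COLUMNS

We use two standard facts. First, suppose that the subgraphs of a family of functions are described by a bounded number of polynomial inequalities of bounded degree in $n$ real parameters. Then they have VC dimension $O(n)$ [17, Theorem 2.2]. Second, for such a family with envelope $Z$, the expected supremum of the difference between sample and population averages is $O(\sqrt{n\,\mathsf EZ^2/N})$ [18, Theorems 2.6.7 and 2.14.1].

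*Proof.* (**Theorem 2**) Put $Z=1+|x_\omega|^2$. As in (4), for $i\in\omega$,
$$|\gamma_i|\le\sqrt Z\,\sqrt{\hat y^2+\sigma^2/M}\le Z/\sqrt M.\tag{14}$$
Treat $w\in\mathbb R^d$ and $q>0$ as free parameters, and consider the $O(d)$ families
$$\mathbb 1_{\{i\in\omega\}}(\sigma+|w_i|)\gamma_i,\qquad \mathbb 1_{\{i\in\omega\}}Z,\qquad Z\,\mathbb 1_{\{M<q\ell/2\}},$$
$$q\hat y^2\,\mathbb 1_{\{M\ge q\ell/2\}},\qquad \sigma^2(\hat y^2+\sigma^2/M),\qquad M\hat y^2 .$$
Each has envelope $2Z$ and is of the type above, with $n=d+1$. Given $C'$, we can choose $C$ so that, with probability $1-o(1)$, all their sample averages are uniformly within $d^{-C'}$ of their expectations. Take $C'$ large in terms of $\delta$ and condition on such a sample. The start $w^0$ remains Gaussian.

*Lemmas 1–4.* The second family shows that every row is observed, so Lemma 1 holds for the sample loss. By the first family, the sample value of $G_i$ is within $d^{-3}$ of the population value for each nonexceptional row. This gives Lemma 2(c). The fourth and fifth families give the lower and upper bounds in Lemma 2(a). The proof of Lemma 2(d) applies with (14) in place of (4), using the second and third families, and with $d^{-3}$ in place of $d^{-\infty}$. We keep the population definition of $R$, so Lemma 2(b) is unchanged. Lemmas 3 and 4 follow.

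*Lemma 6.* The sample EM map is odd, and its interpolated velocity is still within $d^{-0.9}$ of the population field $g$. Hence (10) and the rest of the proof apply.

*Lemma 7.* By the sixth family, (3) holds for the sample loss up to an additive error of $1$, with $\mathsf EM$ replaced by its sample average. By the second family, that average is $\ell^{O(1)}$ at time $\tau_2$. The proof is otherwise unchanged.

*Lemmas 8–10.* Lemmas 8 and 10 use only the preceding conclusions. In Lemma 9, the population bound (13) still excludes a stationary point of sample EM, because $1/(d\ell)>d^{-3}$. Conclusions (i) and (ii) follow as before. □

## 5. CONCLUSION

For the lines in **A1** and the sampling rates in **A2**, randomly initialized EM with fixed variance has a sharp threshold at $\mu(2\log d)^{1/3}$ entries per column. Infinitely many columns do not lower it. Any guarantee for this version of the algorithm of [1] that includes $K=r=1$ must respect this limit.

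The failure is also hard to see in the fit. By Lemma 7, the residual $R$ is eventually a vanishing fraction of the observed signal energy $\ell$, even when the estimate is almost orthogonal to the truth. The exact-fit certificate of [1] therefore cannot be relaxed to a relative residual of $o(1)$.

The results are asymptotic and do not conflict with the experiments at $d=100$ in [1]. We have not treated sampling rates below the range in **A2**, re-estimation of the variance, sample sizes near $d$, or the location of the threshold for larger $K$ and $r$.
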